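\documentclass[10pt, conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}

\title{A Short Proof of Population Boundedness\\ under the Pac-Man Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random walk (RW) learning, a malicious ``Pac-Man'' node can stop the computation by destroying the RWs that reach it. The \textsc{Average Crossing} (AC) algorithm of Chen, Parag, Bhagat, Liu, and El Rouayheb responds by duplicating RWs, and their main theorem states that the resulting population is almost surely bounded. We give a short proof of this theorem for all connected finite graphs and all parameters. It uses one infinite product, Kolmogorov's zero--one law, and the fact that a copy starts where its parent stands. No drift estimate, Lyapunov function, or martingale is needed. The proof also gives more: the population dies out almost surely, under AC and under every rule that makes at most one copy per node per time slot.
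\end{abstract}

\section{Introduction}

RW-based learning trains a model by passing it from node to node, so progress ends when the last RW is lost. Egger et al.~\cite{egger} proposed to replace lost RWs by duplicating those that remain. Chen et al.~\cite{ac} introduced the \emph{Pac-Man attack}, in which one node destroys visiting RWs at random, together with the \textsc{Average Crossing} (AC) duplication algorithm. Their boundedness theorem \cite[Theorem~1]{ac} asserts that the number $Z_t$ of active RWs satisfies $\limsup_{t\to\infty}Z_t<\infty$ almost surely.

The argument in \cite{ac} passes through a multi-step drift inequality, a Foster--Lyapunov condition, a supermartingale lemma with four cases, and Doob's convergence theorem. It also has a gap, because the drift inequality does not imply almost sure boundedness (see Appendix~\ref{app:drift}). The follow-up work \cite{cil} applies the same drift method to a different algorithm. The later work \cite{duc} notes that AC dies out with positive probability for every choice of parameters. We know of no other published proof of the theorem.

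One could repair the drift argument along the lines of the classical extinction theorems for regulated populations \cite{jagers,jz}. This would add three steps: showing that $Z_t$ returns to a bounded set, bounding the chance of extinction from that set uniformly over histories, and applying a conditional zero--one law.

In this work, we do not estimate $Z_t$ at all. We draw in advance every RW that could ever be created, and find among these independent paths a deadline that no family of copies can outlive. Our contributions are as follows.

\noindent\textit{(i) A short proof of boundedness}:
We prove the theorem at full strength in two steps (Theorem~\ref{thm:main}). The first concerns only independent random variables, and the second is deterministic. The dependence between duplication decisions never has to be analyzed.

\noindent\textit{(ii) Extinction}:
The same two steps show that extinction is certain. A separate addendum bounds the mean extinction time and the mean peak population (Proposition~\ref{pro:mean}).

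The closest earlier technique is that of Alves, Machado, and Popov \cite[Theorem~1.1]{frog}. They show that the frog model with death dies out on $\mathbb{Z}$ by drawing all paths in advance and finding, through a positive infinite product and the ergodic theorem, sites that no particle from elsewhere reaches. We borrow this scheme, with time in the role of $\mathbb{Z}$. It does not transfer directly: a RW started just before a given time is sure to outlive it, so the corresponding product is zero. Our observation is that the zero factors belong to RWs that a parent meeting the deadline cannot create, so they may be left out. The proof of Proposition~\ref{pro:mean} uses the renewal structure known from rumor processes \cite{rumor,gallo}. No result of these papers is assumed.

\section{Problem Formulation}

\subsection{Graph and Random Walks}

We use the model of \cite{ac}. The graph is connected, with node set $\cV=\{1,\dots,N\}$, and carries an irreducible transition matrix $P$. Node $1$ is the Pac-Man, and the nodes of $\cB=\cV\setminus\{1\}$ are benign. Time is discrete. At time $0$ there are $z_0$ \emph{initial} RWs, at arbitrary and possibly random nodes.

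\subsection{Threat Model}

\begin{definition}[Pac-Man dynamics \cite{ac}]\label{def:pacman}
Fix $\zeta\in(0,1]$ and add an absorbing death node $0$. For $v\in\cV$, put
\begin{align*}
P'_{uv}=P_{uv}\ \ (u\in\cB),\qquad P'_{1v}=(1-\zeta)P_{1v}.
\end{align*}
Put $P'_{10}=\zeta$ and $P'_{00}=1$, and let all other entries be zero. Given the history up to time $t$, all RWs take independent $P'$-steps from time $t$ to time $t+1$. A RW is \emph{active} until it reaches $0$, and $Z_t$ counts the active RWs at time $t$.
\end{definition}

\section{Average Crossing Algorithm}

The parameters of AC are thresholds $A_u$, $u\in\cB$, and a probability $q$. Suppose that a benign node $u$ is visited at time $s$, and that more than $A_u$ slots have passed since its previous visit (or since time $0$, if there was none). With probability $q$, it then makes one copy of a uniformly chosen visitor. The copy is at $u$ at time $s$ and moves from then on like any other RW.

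Only two features of AC matter below.

\begin{definition}[Duplication rule]\label{def:rule}
A \emph{duplication rule} creates RWs at benign nodes, using the history so far and its own random coins, subject to two conditions.
\begin{compactenum}[(D1)]
\item Each node creates at most one RW at each time.
\item A RW created at node $u$ at time $s$ has a \emph{parent}: an initial or previously created RW that is at $u$ at time $s$.
\end{compactenum}
\end{definition}

AC is a duplication rule for every choice of its parameters.

\section{Fundamental Analysis}

Let $\tau=\inf\{t:Z_t=0\}$ be the extinction time. By (D2), $Z_t=0$ for all $t\ge\tau$. By (D1),
\begin{equation}\label{eq:peak}
\sup_t Z_t\le z_0+(N-1)\tau .
\end{equation}

\subsection{Population Boundedness}

\begin{theorem}[Boundedness]\label{thm:main}
Consider any finite graph as in Definition~\ref{def:pacman}, any $z_0\ge1$, and any $\zeta\in(0,1]$. Under every duplication rule, $\tau<\infty$ almost surely. In particular, AC with any $A_u\ge1$ and $q\le1$ satisfies
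\begin{align*}
\sup_t Z_t<\infty\quad\text{and}\quad\limsup_{t\to\infty}Z_t=0
\end{align*}
almost surely.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}, which uses the preliminaries in Appendix~\ref{app:prelim}.
\end{proof}

The idea is to look for a time $n$ at which every potential copy that \emph{could} be dead \emph{is} dead. Such times occur infinitely often. If a parent is dead by time $n$, then its copy could be dead too, by following the same route. So the copy is dead, and the deadline passes down every generation.

\begin{remark}
The proof uses only that $0$ is absorbing and can be reached from each of the finitely many nodes. It therefore covers several Pac-Man nodes with different termination probabilities. The aperiodicity and robust connectivity assumed in \cite{ac} are not needed.
\end{remark}

\subsection{Extinction Behavior}

The deadlines also yield a quantitative bound. Let $h<\infty$ be the largest mean lifetime of a single RW over all starting nodes, and let $\kappa>0$ be the constant in \eqref{eq:kappa}. Both depend only on $P'$.

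\begin{proposition}[Mean Extinction Time]\label{pro:mean}
Under every duplication rule,
\begin{align*}
\E[\tau]\le\frac{z_0h}{\kappa},\qquad
\E\Big[\sup_tZ_t\Big]\le z_0+(N-1)\frac{z_0h}{\kappa}.
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

Thus no choice of thresholds lets AC persist forever with positive probability, and the transition simulated in \cite{ac} concerns survival over a finite horizon. Our bound does not conflict with those simulations, since it can be enormous: $1/\kappa\ge N^{N-1}$ when $P_{uv}=1/N$ and $\zeta=1$. The variant W-AC of \cite[Proposition~1]{ac} does not satisfy (D1), so our results do not apply to it.

\subsection{Consequence for Convergence}

The convergence statement \cite[Theorem~2]{ac} concerns stochastic gradient descent along trajectories with $\inf_tZ_t>0$. By Theorem~\ref{thm:main}, these trajectories form a null set. Read as an almost sure statement, it therefore holds, but vacuously. An informative version would need a different formulation, such as conditioning on survival to a finite horizon. We make no claim about such versions.

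\section{Conclusion}

Boundedness under AC follows from two facts: deadlines recur among independent paths, and copies inherit a deadline from their parents. The same facts show that duplication at a bounded rate can only postpone the success of the Pac-Man attack. How long it can be postponed, as a function of the thresholds, is not determined here.

\appendices

\section{Preliminaries: Lifetimes and Spare Walks}\label{app:prelim}

Let $\ell_u$ be the number of steps that a single $P'$-walk from $u\in\cV$ takes to reach $0$. Let $d_u\ge 1$ be the least value that $\ell_u$ takes with positive probability. A shortest path to node $1$, followed by the step to $0$, shows that $d_u\le N$. Hence $\varepsilon=\min_u\Pr(\ell_u\le N)>0$. The Markov property gives $\Pr(\ell_u>kN)\le(1-\varepsilon)^k$, so $\E[\ell_u]<\infty$. It follows that
\begin{equation}\label{eq:kappa}
\kappa\triangleq\prod_{u\in\cB}\ \prod_{k=d_u}^{\infty}\Pr(\ell_u\le k)>0,
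\end{equation}
because every factor is positive and the differences of the factors from $1$ sum to at most $\sum_u\E[\ell_u]<\infty$.

\begin{definition}[Spare walks]\label{def:spare}
For each $u\in\cB$ and each time $s\ge0$, draw a $P'$-walk that starts at $u$ at time $s$, called the \emph{spare} $(u,s)$. The spares are independent of each other, of the paths of the initial RWs, and of the coins of the rule. Let $T_{u,s}$ be the time at which the spare $(u,s)$ reaches $0$, so that $T_{u,s}-s$ has the law of $\ell_u$. Let $M$ be the time at which the last initial RW reaches $0$.
\end{definition}

Whenever the rule creates a RW at $u$ at time $s$, we let that RW follow the spare $(u,s)$. By (D1), no spare is used twice. Decisions up to time $t$ involve no step taken after time $t$, so this construction has the law prescribed in Definition~\ref{def:pacman}. After discarding a null set, all the paths reach $0$ and use only steps of positive probability.

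\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Call $n$ a \emph{deadline} if
\begin{equation}\label{eq:deadline}
T_{u,s}\le n\quad\text{for every spare $(u,s)$ with } s+d_u\le n .
\end{equation}

\noindent\textit{Step 1: Almost surely, there are infinitely many deadlines.}
By independence, with $k=n-s$,
\begin{align*}
\Pr(n\text{ is a deadline})=\prod_{u\in\cB}\ \prod_{k=d_u}^{n}\Pr(\ell_u\le k)\ge\kappa .
\end{align*}
The event $C$ that there are infinitely many deadlines is the decreasing limit of the events ``some $n\ge m$ is a deadline'', so $\Pr(C)\ge\kappa>0$. Changing finitely many of the values $T_{u,s}$ does not affect $C$, since both the old and the new values are at most $n$ for all large $n$. Thus $C$ is a tail event of the independent family $(T_{u,s})$. By Kolmogorov's zero--one law, such an event has probability $0$ or $1$. Hence $\Pr(C)=1$.

\medskip
\noindent\textit{Step 2: If $n\ge M$ is a deadline, then $\tau\le n$.}
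We show, by induction in order of creation, that every RW reaches $0$ by time $n$. This holds for the initial RWs because $n\ge M$. Consider a RW created at $u$ at time $s$. Its parent is at $u$ at time $s$ and, by induction, reaches $0$ by time $n$. That journey takes at least $d_u$ steps, so $s+d_u\le n$. Now \eqref{eq:deadline} gives $T_{u,s}\le n$, which completes the induction.

\medskip
Since $M$ is finite, the two steps give $\tau<\infty$ almost surely. The remaining claims follow from \eqref{eq:peak} and from $Z_t=0$ for $t\ge\tau$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pro:mean}}\label{app:mean}

Add independent spares for negative times $s$. They are never used and play no part in \eqref{eq:deadline}. Group the spares by their earliest possible death time $r=s+d_u$, and put
\begin{align*}
R_r=\max_{u\in\cB}\,(T_{u,r-d_u}-r),\qquad r\ge1,
\end{align*}
with $\max\emptyset=0$. The $R_r$ are independent and identically distributed. For $0\le m\le n$, define
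\begin{align*}
D_{m,n}&=\{r+R_r\le n\text{ for all } m<r\le n\},\\
\sigma_m&=\inf\{n>m: D_{m,n}\text{ occurs}\}.
\end{align*}
On $D_{0,n}$, the time $n$ is a deadline. Moreover, $\Pr(D_{0,n})$ is a partial product of \eqref{eq:kappa}, so it is at least $\kappa$. The variable $\sigma_m-m$ has the law of $\sigma_0$ and is independent of $R_1,\dots,R_m$.

Fix $n$. The events $D_{0,m}\cap\{\sigma_m>n\}$, $0\le m\le n$, are disjoint: if $m<m'\le n$, then $D_{0,m'}$ implies $D_{m,m'}$ and hence $\sigma_m\le n$. Therefore
\begin{align*}
1\ge\sum_{m=0}^{n}\Pr(D_{0,m})\Pr(\sigma_0>n-m)\ge\kappa\sum_{k=0}^{n}\Pr(\sigma_0>k).
\end{align*}
Letting $n\to\infty$ gives $\E[\sigma_0]\le1/\kappa$.

Set $S_0=0$ and $S_{i+1}=\sigma_{S_i}$. The event $\{S_i=m\}$ depends only on $R_1,\dots,R_m$. So each increment has the law of $\sigma_0$, and $\E[S_i]\le i/\kappa$. Since $D_{0,m}\cap D_{m,n}\subseteq D_{0,n}$, induction shows that $D_{0,S_i}$ occurs, so every $S_i$ is a deadline. As $S_M\ge M$, Step~2 gives $\tau\le S_M$. Finally, $M$ is independent of the spares and is at most the sum of the $z_0$ initial lifetimes. Hence
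\begin{align*}
\E[\tau]\le\E[M]/\kappa\le z_0h/\kappa .
\end{align*}
The second bound follows from \eqref{eq:peak}. \hfill$\blacksquare$

\section{Why the Drift Inequality Does Not Suffice}\label{app:drift}

The argument in \cite[Appendix~B]{ac} rests on an inequality of the form
\begin{equation}\label{eq:drift}
\E[Z_{t+d}-Z_t\mid Z_0,\dots,Z_t]\le-aZ_t+(N-1)d,
\end{equation}
with $a>0$. It holds because there are at most $N-1$ births per slot and each RW dies within $d$ steps with probability at least $a$.

Both facts remain true if (D2) is dropped and \emph{every} spare is launched, so that process also satisfies \eqref{eq:drift}. Take $N=3$ and $P_{uv}=1/3$, and fix $K\ge1$. For $i\ge0$, consider the event that the $K$ spares $(2,s)$ with $iK\le s<(i+1)K$ all stay at node $2$ until time $(i+1)K$. These events are independent and have the same positive probability, so almost surely infinitely many occur. Hence $\limsup_tZ_t\ge K$ for every $K$, that is, $\limsup_tZ_t=\infty$ almost surely.

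In \cite{ac}, the Lyapunov variable $V(Z)$ is set equal to a constant $B$ whenever the \emph{mean} of $Z$ is at most $B$. A bound on $V(Z_t)$ therefore does not bound $Z_t$, as the last step there requires. Some input beyond \eqref{eq:drift} is necessary. In our proof it is (D2), which enters in Step~2.

\end{document}
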